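# A Short Competitive Analysis of CHASE for Microgrids with Fast-Responding Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Tu, Chau, Chen and Lin showed that their online algorithm CHASE schedules identical fast-responding generators with competitive ratio at most $\min(3-2\alpha,1/\alpha)$. Here $\alpha\in(0,1)$ compares the price of local generation with the highest external price. They also showed that no deterministic algorithm does better in the limit of short time slots. We give a short, self-contained proof of both statements. The upper bound follows from a telescoping sum, which yields a single inequality containing both terms of the ratio. The lower bound follows from a comparison with three explicit schedules. It requires a positive sunk running cost, a condition that we show is necessary. The same method recovers the known look-ahead guarantee, with demand beyond the horizon taken to be zero.

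## 1. Introduction

A microgrid can buy electricity and heat, or it can produce both with local co-generation units. Local production may be cheaper, but each startup is costly, and renewable supply makes the remaining demand hard to forecast. The operator must therefore start a generator without knowing how long it will be useful.

Lu et al. [1] solved this problem for fast-responding generators, meaning those without ramping limits or minimum on/off periods. Their main result is that CHASE attains the ratio $\min(3-2\alpha,1/\alpha)$, and that this ratio is asymptotically optimal among deterministic algorithms without look-ahead.

Their proof divides time into four types of *critical segments*. It identifies the offline optimum by an exchange argument on each segment, compares costs type by type, and estimates segment lengths. The lower bound subdivides the segments again. Later analyses, reviewed in Sec. 4, retain this decomposition. This paper shows that it can be avoided.

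### 1.1 Our Contributions

We reprove the competitive guarantees of [1] for fast-responding generators, with the same algorithms and constants. The theorem numbers follow [1]. No outside result is used in the proofs.

1. In Sec. 3.1.1, one telescoping sum bounds the cost of every schedule. The bound is exact both for CHASE and for an optimal schedule. This replaces the segments and the exchange argument.

2. In Sec. 3.1.2, we deduce
$$\mathrm{Cost}(\mathsf{CHASE}_s)+2\alpha\cdot\mathrm{Cost}(\text{never on})\le 3\cdot\mathrm{OPT}.$$
Both costs on the left are at least OPT, so the ratios $3-2\alpha$ and $1/\alpha$ follow at once.

3. In the same section, we obtain the lower bound without computing the offline optimum. Its error term is explicit and linear in the slot length. The bound assumes short slots and a positive sunk cost $c_m$. The latter condition is not stated in [1], but the bound is false without it.

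4. In Secs. 3.2 and 3.3, we treat look-ahead, with zero demand beyond the horizon, and $N$ identical generators. The step from one generator to $N$ condenses the layering argument of [1] and is not new.

## 2. Problem Formulation

| Notation | Definition |
|---|---|
| $T,\ N$ | Numbers of slots and of generators |
| $\beta>0,\ L>0$ | Startup cost and capacity of a generator |
| $c_m\ge0,\ c_o\ge0$ | Sunk cost per active slot; cost per unit of output |
| $\eta\ge0,\ c_g\ge0$ | Heat recovered per unit of output; external heat price |
| $a(t)\ge0,\ h(t)\ge0$ | Net electricity demand; heat demand |
| $p(t)$ | Grid price, with $0\le P_{\min}\le p(t)\le P_{\max}$ |

*Table 1: Key notation.*

### 2.1 Model

**External supply.** If the total local output in slot $t$ is $u$, buying the rest of the demand costs
$$e_t(u)=p(t)\,[a(t)-u]^+ + c_g\,[h(t)-\eta u]^+ .$$
A unit of output lowers this bill by at most $P=P_{\max}+\eta c_g$.

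**Local generation.** As in [1], we assume
$$\alpha=\frac{c_o+c_m/L}{P}\in(0,1).$$
We also write $\gamma=1-c_o/P$, so that $1-\alpha\le\gamma\le1$.

### 2.2 Problem Definition

We choose states $y_n(t)\in\{0,1\}$ and outputs $0\le u_n(t)\le Ly_n(t)$, starting from $y_n(0)=0$, to minimize
$$\sum_{t=1}^T\Big\{e_t\Big(\sum_{n=1}^N u_n(t)\Big)+\sum_{n=1}^N\Big(c_ou_n(t)+c_my_n(t)+\beta[y_n(t)-y_n(t-1)]^+\Big)\Big\}.$$
This is problem **fMCMP** of [1], with external purchases set to their least feasible values. Its minimum is denoted by OPT.

An online algorithm $\mathcal A$ acts in slot $t$ after seeing the input up to $t$, or up to $t+\omega$ if it has look-ahead $\omega$. Its competitive ratio $\mathsf{CR}(\mathcal A)$ is the least $c$ such that $\mathrm{Cost}(\mathcal A)\le c\cdot\mathrm{OPT}$ for all horizons and inputs. No additive constant is allowed.

## 3. Fast-Responding Generator Case

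### 3.1 Single Generator Case

Let $N=1$. In state $y$, the least operating cost of slot $t$ is
$$\psi_t(y)=\min_{0\le u\le Ly}\{e_t(u)+c_ou+c_my\}.$$
The objective is convex in $u$, so the minimum is found by raising the output for as long as this lowers the cost. All schedules below are dispatched in this way. Put
$$\delta(t)=\psi_t(0)-\psi_t(1),\qquad E=\sum_{t=1}^T\psi_t(0).$$
Thus $\delta(t)$ is the saving from being on in slot $t$, and $E$ is the cost of never turning on.

The upper bounds for one generator rest on the following inequalities. The second is needed only for look-ahead.

**Lemma 1.** *In every slot, $\delta(t)\le(1-\alpha)\psi_t(0)$ and $\delta(t)+c_m\le\gamma\,\psi_t(0)$.*

*Proof.* See Appendix A. ∎

#### 3.1.1 Offline Optimal Solution

Collect the savings in a tank of capacity $\beta$. Its *level* $x$ and its *overflow* $f$ are defined by $x(0)=0$ and
$$x(t)=\min\{\beta,\,[x(t-1)+\delta(t)]^+\},\qquad f(t)=[x(t-1)+\delta(t)-\beta]^+ .$$
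The function $\Delta$ of [1] is $x-\beta$. The simplification comes from also recording the total overflow $F=\sum_{t=1}^Tf(t)$. Directly from the definitions,
$$\delta(t)\le x(t)-x(t-1)+f(t),\quad\text{with equality if }x(t)>0, \tag{1}$$
$$[\delta(t)]^+=[x(t)-x(t-1)]^+ +f(t). \tag{2}$$

**Definition 1.** A time $t$ is a *boundary time* if $x(t)\in\{0,\beta\}$. A schedule is *consistent* if it is off whenever $x(t)=0$ and on whenever $x(t)=\beta$. A *run* of a schedule is a maximal interval $[i,j]\subseteq[1,T]$ on which it is on.

**Theorem 1.** *Every schedule $y$ satisfies*
$$\mathrm{Cost}(y)\ \ge\ E-F+\sum_{\text{runs }[i,j]}\big(x(i-1)+\beta-x(j)\big), \tag{3}$$
*with equality if $y$ is consistent. Moreover, $\mathrm{OPT}=E-F$. This value is attained by being on at $t$ exactly when the first boundary time in $[t,T]$ exists and has level $\beta$.*

*Proof.* See Appendix A. ∎

**Remark.** A consistent schedule pays OPT plus two *losses* for each run. It loses $x(i-1)$ by starting late and $\beta-x(j)$ by stopping late. Each loss lies in $[0,\beta]$.

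#### 3.1.2 The Online Algorithm CHASE

> **Algorithm 1: $\mathsf{CHASE}_s$ [1].** In slot $t$, be on if $x(t)=\beta$ and off if $x(t)=0$. Otherwise keep the previous state.

**Theorem 2.** *On every input,*
$$\mathrm{Cost}(\mathsf{CHASE}_s)+2\alpha E\le3\,\mathrm{OPT}. \tag{4}$$
*Consequently, $\mathsf{CR}(\mathsf{CHASE}_s)\le3-2\alpha$ and $E\le\mathrm{OPT}/\alpha$.*

*Proof.* See Appendix B. ∎

**Remark.** By Lemma 1, every schedule pays at least $\alpha E$. Inequality (4) says that $\mathsf{CHASE}_s$ is 3-competitive on the rest of the cost. This explains the form $3-2\alpha=\alpha\cdot1+(1-\alpha)\cdot3$.

**Theorem 3.** *Suppose that $c_m>0$ and that $\rho=L(P-c_o)/\beta$ is at most $1$. Every deterministic online algorithm $\mathcal A$ without look-ahead satisfies*
$$\mathsf{CR}(\mathcal A)\ge\min\big(3-2\alpha-(1-\alpha)\rho,\ 1/\alpha\big).$$

*Proof.* See Appendix C. ∎

**Remark.** (i) With slots of length $\epsilon$, the per-slot prices $P,c_o,c_m$ are proportional to $\epsilon$, while $\alpha$ and $\beta$ stay fixed. Hence $\rho=O(\epsilon)$, which gives the vanishing error term of [1, Theorem 3]. The proof in [1] also assumes $\rho<1$.

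(ii) The condition $c_m>0$ cannot be dropped. If $c_m=0$, then $\delta\ge0$ and the level never falls. So $\mathsf{CHASE}_s$ has at most one run, with no stopping loss. If it has a run, inequality (5) in Appendix B gives $\beta\le(1-\alpha)\mathrm{OPT}$. Its ratio is therefore at most $2-\alpha$, which is less than $\min(3-2\alpha,1/\alpha)$.

The algorithm $\mathsf{CHASE}_{s+}$ never turns on if $1/\alpha\le3-2\alpha$, and otherwise follows $\mathsf{CHASE}_s$. Theorems 2 and 3 give the main result of [1].

**Corollary 1.** *We have $\mathsf{CR}(\mathsf{CHASE}_{s+})\le\min(3-2\alpha,1/\alpha)$. If $c_m>0$, this ratio is optimal among deterministic algorithms without look-ahead in the limit $\epsilon\to0$.*

### 3.2 Look-ahead Setting

Let $\omega\ge0$ be an integer.

> **Algorithm 2: $\mathsf{CHASE}_s^{\mathrm{lk}(\omega)}$ [1].** In slot $t$, find the first boundary time in $[t,t+\omega]$. Be on if its level is $\beta$ and off if its level is $0$. If there is none, keep the previous state.

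Near the end, the algorithm reads slots beyond $T$. We take their demand to be zero.

Define $g(\alpha,\omega)$ by
$$\frac1{1-g(\alpha,\omega)}=\frac1{1-\alpha}+\frac{\omega c_m}{\beta\gamma}.$$
Thus $g=\alpha$ when $\omega c_m=0$. Otherwise, the identity $(1-\alpha)Lc_o+c_m=\gamma(Lc_o+c_m)$ turns this into the expression used in [1]:
$$g(\alpha,\omega)=\alpha+\frac{1-\alpha}{1+\beta\big(Lc_o+c_m/(1-\alpha)\big)\big/\big(\omega(Lc_o+c_m)c_m\big)}.$$

**Theorem 4.** *With zero demand beyond the horizon, $\mathsf{CR}(\mathsf{CHASE}_s^{\mathrm{lk}(\omega)})\le3-2g(\alpha,\omega)$.*

*Proof.* See Appendix D. ∎

**Remark.** (i) A loss now occurs only if the level stays away from both boundaries for $\omega$ further slots. Keeping it there requires demand, for which the optimum also pays.

(ii) Simply cutting the window at $T$ would not work. Suppose that $0<c_m<\beta$, that $x(T-1)=\beta$, and that slot $T$ has no demand. The algorithm would then lose $c_m$ for every $\omega$, although $3-2g\to1$ as $\omega\to\infty$.

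The algorithm $\mathsf{CHASE}_{s+}^{\mathrm{lk}(\omega)}$ never turns on if $1/\alpha\le3-2g(\alpha,\omega)$, and otherwise follows Algorithm 2.

### 3.3 Multiple Generator Case

Following [1], slice an amount of electricity $r\ge0$ into layers
$$r^{(n)}=\min\{L,[r-(n-1)L]^+\}\quad(1\le n\le N),\qquad r^{(N+1)}=[r-NL]^+ .$$
Slice heat in the same way, with $\eta L$ in place of $L$. For $n\le N$, let $\mathrm{OPT}_n$ be the single-generator optimum for the input $(a^{(n)},h^{(n)},p)$. Let $E_{\rm top}$ be the cost of buying layer $N+1$ externally.

**Theorem 5.** $\mathrm{OPT}=E_{\rm top}+\sum_{n=1}^N\mathrm{OPT}_n$.

*Proof.* See Appendix E. ∎

The algorithm $\mathsf{CHASE}^{\mathrm{lk}(\omega)}$ buys the top layer and runs $\mathsf{CHASE}_{s+}^{\mathrm{lk}(\omega)}$ on each of the others.

**Theorem 6.** *For $N$ identical fast-responding generators, with zero demand beyond the horizon,*
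$$\mathsf{CR}(\mathsf{CHASE}^{\mathrm{lk}(\omega)})\le\min\big(3-2g(\alpha,\omega),\ 1/\alpha\big).$$
*The lower bound of Theorem 3 also holds for every $N$, under the hypotheses of that theorem.*

*Proof.* See Appendix F. ∎

## 4. Related Work

The closest work is [1]. The model, the function $\Delta$, the offline schedule, the online algorithms, the adversary and the layering all come from that paper. So does the observation that CHASE loses at most $2\beta$ per startup. The second inequality of Lemma 1 is equivalent to a lemma in its Appendix B, proved there by cases.

Several papers extend this work. Tu et al. [2] apply CHASE to data centers, and Hajiesmaili et al. [3] study randomization and interval prediction. Zhai et al. [4] prove the ratio 3 for general nonnegative two-state costs, again through critical segments. They also give the backward recursion for the offline schedule that appears in Appendix A. Menati et al. [5], also working with critical segments, obtain a better look-ahead ratio with a different algorithm. We do not reprove that result.

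The single-generator problem is a two-state metrical task system, and $\Delta$ is the difference between its two work-function values. The ratio 3 for such systems is due to Borodin, Linial and Saks [6]; see also [7]. Lazy capacity provisioning is likewise 3-competitive [8, 9]. These bounds do not involve $\alpha$. A similar dependence on a discount factor appears in the ratio $2-\alpha$ for the Bahncard problem [10].

Two of our tools are classical. Recording the overflow of a clipped process is standard in storage theory [11]. Comparing an online algorithm with several offline schedules at once is the usual lower-bound technique for server problems and task systems [12, 7]. Our contribution is to use these tools in place of critical segments, through (3), (4) and the arguments of Appendices C and D. We are not aware of an earlier proof of the results of [1] along these lines.

## 5. Conclusion

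For fast-responding generators, the guarantee of CHASE follows from a telescoping sum and the inequality $\psi_t(1)\ge\alpha\psi_t(0)$. When $c_m>0$, three explicit schedules give a deterministic lower bound that matches it as slots become short. We have not treated the slow-responding generators of [1, Sec. 4], whose constraints couple the operating costs of different slots.

## Appendix

### A. Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Let $u\le L$ attain $\psi_t(1)$. Since $\psi_t(0)=e_t(0)\le e_t(u)+Pu$, every $\theta\in[0,1]$ satisfies
$$\theta\,\psi_t(0)\le e_t(u)+\theta Pu .$$
For $\theta=\alpha$, the right side is at most $\psi_t(1)$, because $\alpha Pu\le c_ou+c_m$. For $\theta=c_o/P$, it equals $\psi_t(1)-c_m$. These are the two claims. ∎

**Theorem 1.** The cost of any schedule is
$$\mathrm{Cost}(y)=E+\sum_{\text{runs }[i,j]}\Big(\beta-\sum_{t=i}^j\delta(t)\Big).$$
By (1), the inner sum is at most $x(j)-x(i-1)+\sum_{t=i}^jf(t)$. Since $f\ge0$, this gives (3).

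If $y$ is consistent, then $x>0$ on its runs, so (1) is an equality there. Also, overflow occurs only at level $\beta$, so all of it lies within runs. Hence (3) is an equality.

Losses are nonnegative, so $\mathrm{OPT}\ge E-F$. The schedule described in the theorem is consistent. With $y(T+1)=0$, it satisfies $y(t)=y(t+1)$ at every non-boundary time. Each of its runs therefore has $x(i-1)=0$ and $x(j)=\beta$, and its cost is $E-F$. ∎

### B. Proof of Theorem 2

Let $\mathsf{CHASE}_s$ have $K$ runs. It starts only at level $\beta$ and stops only at level $0$. As $x(0)=0$, the level makes $K$ disjoint climbs from $0$ to $\beta$. By (2), Lemma 1 and Theorem 1,
$$\beta K\le\sum_t[x(t)-x(t-1)]^+=\sum_t[\delta(t)]^+-F\le(1-\alpha)E-F=\mathrm{OPT}-\alpha E. \tag{5}$$
The schedule is consistent, so Theorem 1 also gives
$$\mathrm{Cost}(\mathsf{CHASE}_s)\le\mathrm{OPT}+2\beta K\le3\,\mathrm{OPT}-2\alpha E .$$
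This is (4). Substituting $E\ge\mathrm{OPT}$ gives the ratio $3-2\alpha$. Substituting $\mathrm{Cost}(\mathsf{CHASE}_s)\ge\mathrm{OPT}$ gives $E\le\mathrm{OPT}/\alpha$. ∎

### C. Proof of Theorem 3

Let $y$ be the schedule of $\mathcal A$, and fix $p(t)=P_{\max}$. If $y(t-1)=0$, make slot $t$ *full*, with $a(t)=L$ and $h(t)=\eta L$. Otherwise make it *empty*, with no demand. The pair $(\psi_t(0),\psi_t(1))$ equals $(LP,\alpha LP)$ in a full slot and $(0,c_m)$ in an empty one. Let $Z$ count the empty slots and $K$ the startups of $\mathcal A$.

**Step 1: the online cost.** Serving every slot $t$ in state $y(t-1)$ would cost $E+c_mZ$. Relative to this, a startup costs $\beta$ and saves at most $(1-\alpha)LP$. Each of the at most $K$ shutdowns saves at most $c_m$. These two savings add up to $\rho\beta$, so
$$\mathrm{Cost}(\mathcal A)\ge E+c_mZ+(1-\rho)\beta K. \tag{6}$$

**Step 2: three offline schedules.** Consider being never on, always on, and on exactly in the full slots. The last schedule has at most $K+1$ runs, because any of its runs that ends before $T$ ends with a startup of $\mathcal A$. Hence
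$$\mathrm{OPT}\le E,\qquad\mathrm{OPT}\le\alpha E+c_mZ+\beta,\qquad\mathrm{OPT}\le\alpha E+\beta K+\beta .$$

**Step 3: comparison.** Substitute the last two inequalities into (6), using $0\le\rho\le1$:
$$\mathrm{Cost}(\mathcal A)+2\beta\ \ge\ E+(2-\rho)(\mathrm{OPT}-\alpha E).$$
The right side is affine in $E$, and $E\in[\mathrm{OPT},\mathrm{OPT}/\alpha]$ by Step 2 and Theorem 2. Evaluating at the two endpoints gives
$$\mathrm{Cost}(\mathcal A)+2\beta\ \ge\ \min\big(3-2\alpha-(1-\alpha)\rho,\ 1/\alpha\big)\cdot\mathrm{OPT}.$$
Finally, $LP>c_m$, so (6) gives $\mathrm{Cost}(\mathcal A)\ge c_mT$. The term $2\beta$ is therefore negligible as $T\to\infty$. ∎

### D. Proof of Theorem 4

The schedule of Algorithm 2 is consistent. If $c_m=0$, then $g=\alpha$ and the level never falls. There is then at most one run, and only if $x$ reaches $\beta$ by time $T$. So (5) holds and Appendix B applies.

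Now let $c_m>0$. Extend the horizon by empty slots until the level is $0$. This leaves $\mathrm{OPT}=E-F$ unchanged and can only raise the online cost.

Put $q(t)=\psi_t(0)-f(t)$, so that $\sum_tq(t)=\mathrm{OPT}$. Lemma 1, combined with (2) and (1) respectively, gives
$$q(t)\ge\frac{[x(t)-x(t-1)]^+}{1-\alpha}\ge0\quad\text{for all }t, \tag{7}$$
$$q(t)\ge\frac{x(t)-x(t-1)+c_m}{\gamma}\quad\text{if }x(t)>0. \tag{8}$$

Fix a run $[i,j]$. Let $m$ be the first boundary time at or after $i$, and $z$ the first at or after $j+1$. The algorithm switched on at $i$, so $x(m)=\beta$, $m\le i+\omega$, and it stays on through $m$. Likewise $x(z)=0$, $z\le j+1+\omega$, and it stays off from $j+1$ through $z$.

Let $z'$ be the time $z$ of the previous run, or $0$ for the first run. Then $x(z')=0$ and $z'<i\le m\le j<z$. The intervals $(z',z]$ of different runs are disjoint. Put $Q=\sum_{z'<t\le z}q(t)$. We claim that each positive loss $\ell$ of the run satisfies
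$$Q\ge\frac{\ell}{1-\alpha}+\frac{\omega c_m}{\gamma}. \tag{9}$$

**Late start: $\ell=x(i-1)>0$.** The algorithm was off at $i-1$. Hence $i-1$ is not a boundary time, and $m$ lay outside its window. Thus $m=i+\omega$. Summing (7) over $(z',i-1]$ gives at least $\ell/(1-\alpha)$. Summing (8) over $[i,m]$ gives at least $\omega c_m/\gamma$.

**Late stop: $\ell=\beta-x(j)>0$.** In the same way, $z=j+1+\omega$. Summing (7) over $(z',m]$ gives at least $\beta/(1-\alpha)$. Summing (8) over $(j,j+\omega]$ gives at least $(\omega c_m-x(j))/\gamma$. Since $\gamma\ge1-\alpha$, these two bounds give (9).

As $\ell\le\beta$, inequality (9) and the definition of $g$ yield $\ell\le(1-g)Q$. This also holds when $\ell=0$. Each run has two losses, and the quantities $Q$ sum to at most OPT. By Theorem 1, the online cost is at most
$$\mathrm{OPT}+2(1-g)\,\mathrm{OPT}=(3-2g)\,\mathrm{OPT}.\qquad∎$$

### E. Proof of Theorem 5

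Solutions for the layers combine into a feasible solution whose cost is at most the sum of their costs. This proves "$\le$".

Conversely, take any solution, with $k(t)$ active generators and total output $u(t)\le k(t)L$. Give layer $n$ the output $u^{(n)}(t)$, and turn it on exactly when $n\le k(t)$. This is feasible and preserves the running costs. It uses $[k(t)-k(t-1)]^+$ startups in slot $t$, which is no more than the original solution uses.

Each slice $r^{(n)}$ is nondecreasing in $r$. The differences $a^{(n)}-u^{(n)}$ are therefore all nonnegative or all nonpositive, and they sum to $a-u$. Hence
$$\sum_{n=1}^{N+1}[a^{(n)}-u^{(n)}]^+=[a-u]^+ .$$
The same holds for heat, since the heat slices of $\eta u$ are $\eta u^{(n)}$. The external bill is thus preserved as well, which proves "$\ge$". ∎

### F. Proof of Theorem 6

Let $c=\min(3-2g(\alpha,\omega),1/\alpha)\ge1$. By Theorems 2, 4 and 5, the online cost is at most $E_{\rm top}+c\sum_n\mathrm{OPT}_n\le c\cdot\mathrm{OPT}$.

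For the lower bound, run the adversary of Appendix C against $y(t)=\max_ny_n(t)$. With any generator on, a full slot costs at least $\alpha LP$ and an empty slot at least $c_m$. Every startup of $y$ requires a startup of some generator. So the algorithm pays at least the single-generator cost of $y$, while additional generators can only lower OPT. ∎
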